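# Online Allocation with Two-sided Resource Constraints under Adversarial Arrivals: How Much Margin Replaces Randomness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2021) show that lower and upper resource bounds can be met online when requests are i.i.d. and a margin $\xi^*$, their measure of feasibility, is not too small. We ask how much margin is needed when the $T$ requests are arbitrary. We assign each bound an explicit weight and give a deterministic algorithm that meets all bounds whenever the weights sum to some $\sigma\le1$. It also earns a $1-\frac{\sigma\ln(1/\sigma)}{1-\sigma}$ fraction of a known revenue benchmark. The threshold $\sigma=1$ is sharp.

For fixed $c\in(0,1)$, if each of $K$ resources can receive $cT$ units in hindsight, then the best online guarantee is $\Theta(TK^{-1/\lceil c/(1-c)\rceil})$. The exponent therefore jumps at $c=\frac12,\frac23,\frac34,\dots$. We determine this guarantee within a factor 4 for all parameters, and exactly when $c=\frac m{m+1}$ and $K$ is an $m$-th power. The critical value of $\xi^*$ above which online feasibility is always possible is $1-(1+\ln\ln K+o(1))/\ln K$.

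## 1 Introduction

Delivery contracts and fairness rules place floors, as well as caps, on the consumption of each resource. Zhang et al. (2021) study these two-sided constraints under i.i.d. arrivals. Their guarantees depend on the *measure of feasibility* $\xi^*$. This is the largest $\xi$ such that the problem stays feasible when each lower bound $L_k$ is raised by $\xi T\bar a_k$, where $\bar a_k$ is the most that one request can consume of resource $k$.

The definition of $\xi^*$ makes sense for any fixed sequence of requests. It also has an unusual scale, because it compares the slack with $T\bar a_k$, the most that the whole horizon could supply. A large margin thus says that an offline allocation neglects each resource for only a limited total time, although different resources may be neglected at different times. This suggests a question.

> *Can the margin take the place of the stochastic assumption, and how large must it be?*

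Normalize $\bar a_k=1$, and suppose that every resource can receive $cT$ in hindsight. Two familiar bounds apply. Sharing each request among $K$ greedy rules delivers $cT/K$. Treating undelivered units as load, online load balancing delivers $T-O(\ln K)(1-c)T$. For fixed $c<1$ and large $K$ the second bound is vacuous, which leaves $cT/K$ even at $c=0.99$. We show that $cT/K$ is the right answer only up to $c=1/2$.

Our contributions are as follows.

1. We give a sufficient condition $\sigma\le1$ for two-sided feasibility on arbitrary sequences, with a revenue guarantee (Theorem 4.1). The algorithm is deterministic and solves one convex–concave saddle-point problem per request.
2. We determine the best guarantee for equal lower bounds within a factor 4 (Theorem 5.1). Its order is $T/K$ for $c\le\frac12$, $T/K^{1/2}$ for $\frac12<c\le\frac23$, $T/K^{1/3}$ for $\frac23<c\le\frac34$, and so on. For $c=\frac m{m+1}$ and $K=q^m$ it is exactly $cT/q$.
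3. We show that $\sigma\le1$ is also necessary on a family of instances with unequal bounds (Proposition 5.2), and we locate the critical value of $\xi^*$ (Theorem 5.3).

## 2 Related Works

For i.i.d. or randomly ordered requests, mixed packing and covering constraints are treated by Devanur et al. (2019), Gupta and Molinaro (2016) and Zhang et al. (2021). For adversarial input, Mannor et al. (2009) prove an impossibility result for learning under constraints that hold only in aggregate. Positive results such as those of Castiglioni et al. (2022) assume strict feasibility in every round. We assume only an aggregate margin, and each request is observed before it is served.

The two extremes of our problem have been studied. For online max-min allocation among $K$ agents, Kawase and Sumita (2022) show that $1/K$ is the optimal asymptotic ratio. For load balancing, logarithmic ratios go back to Azar et al. (1995) and Aspnes et al. (1997); see Kesselheim et al. (2023) for general load vectors. Our hard instances adapt the shrinking-set construction of Azar et al. We know of no earlier tight result between these extremes.

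The closest work in method is that of Kesselheim et al. (2026). They pass to a prior over sequences by a minimax theorem and then follow the posterior mean of the offline solution, with fractional load balancing among the applications. Our potential comes from this viewpoint, but it needs no prior. We do not claim its load-balancing consequence, the factor $1+\ln K$, as new.

Foster et al. (2018) turn martingale inequalities into online learning algorithms through Burkholder functions. The inequality behind our construction extends one of Hill and Kertz (1983): a $[0,1]$-valued martingale with $m+1$ terms and mean $p$ has expected maximum at most $(m+1)p-mp^{1+1/m}$. Our proofs do not rely on these results.

## 3 Preliminaries and Assumptions

### 3.1 Two-sided Allocation with Arbitrary Requests

There are $K$ resources and a known number $T$ of requests. Request $t$ reveals a finite set of channels. Channel $i$ consumes $a_{itk}\in[0,1]$ of resource $k$ and earns $w_{it}\in[0,1]$. A null channel consumes and earns nothing.

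Before seeing the next request, the algorithm chooses a probability vector $x_t$ over the channels. Its allocation is *feasible* if
$$L_k\le y_k:=\sum_{t,i}a_{itk}x_{it}\le U_k\qquad\text{for all }k.$$
Allocations are fractional except in Section 4.3. For a given sequence, $\xi^*$ is the largest $\xi$ for which some allocation satisfies $L_k+\xi T\le y_k\le U_k$ for all $k$. We allow every bound to have its own margin.

**Assumption 1.** The algorithm is given integers $L_k',U_k'$ with $0\le L_k\le L_k'\le U_k'\le U_k\le T$, and a number $W\ge0$. Some offline allocation has $y_k\in[L_k',U_k']$ for all $k$ and revenue at least $W$.

A sequence satisfying Assumption 1 is *admissible*. Taking $W=0$ gives the pure feasibility problem.

### 3.2 Requirements and Their Weights

We write each bound as a *requirement*. A requirement has affine gains $g_t(x_t)\in[0,1]$, a target $D$ for the total online gain, and a total gain $C$ promised offline.

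- For a lower bound, $g_t$ is the consumption of resource $k$, $D=L_k$ and $C=L_k'$.
- For an upper bound, $g_t$ is one minus that consumption, $D=T-U_k$ and $C=T-U_k'$.

We discard requirements with $D=0$ and assume $C<T$ for the rest. Put
$$S=T-C,\qquad m=\lceil C/S\rceil,\qquad f(0,y)=0,\qquad f(j,y)=j\,y^{1/j}\quad(j\ge1).$$
Note that $1\le T-mS\le S$. For $y\in[0,1]$ define
$$\psi(y)=(T-mS)\,f(m,y)+\big((m+1)S-T\big)\,f(m-1,y),$$
$$\Gamma(y)=\max\Big\{C\,y^{S/C},\ \tfrac12\psi(y)\Big\}.$$
Both functions increase continuously and strictly from $0$ to $C$.

The **weight** of the requirement is the number $\pi\in(0,1]$ with $\Gamma(\pi)=D$. We write $\sigma$ for the sum of all weights.

The first term of $\Gamma$ gives $\pi\le(D/C)^{C/S}\le e^{-(C-D)/S}$, and the first inequality is an equality when $S$ divides $C$. The second term gives $\pi\le2D/C$, because $\psi(y)\ge Cy$. In particular, whatever the horizon, a lower bound weighs at most $2L_k/L_k'$ and an upper bound weighs at most $e^{1-U_k/U_k'}$.

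## 4 A Competitive Algorithm for Arbitrary Requests with Two-sided Constraints

Let $R(\sigma)=1-\frac{\sigma\ln(1/\sigma)}{1-\sigma}$, with $R(0)=1$ and $R(1)=0$.

**Theorem 4.1.** *If $\sigma\le1$, there is a deterministic online algorithm that, on every admissible sequence, is feasible and earns at least $R(\sigma)W$.*

***High-level Overview:***

1. We keep the polytope of offline allocations of the past requests that have not yet fallen more than $S$ short on any requirement.
2. A probability vector $p$ represents a belief about which requirement the adversary is attacking. A convex *certificate* values the gain still to come, given $p$ and an offline allocation.
3. The algorithm maximizes the worst case of past gain plus this value. Convexity lets us exchange the maximum and the minimum. After the exchange, it suffices to copy the offline decision.

### 4.1 With Given Certificates

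For a requirement, let $\mathcal G_t=\{g\in[0,1]^t:\sum_{u\le t}(1-g_u)\le S\}$. A **certificate of weight $\pi$** consists of a number $\omega>0$ and finite, jointly convex, lower semicontinuous functions $v_t$ on $[0,1]\times\mathcal G_t$, for $0\le t\le T$, such that
$$\omega\,(v_0(p)-Dp)\ge p-\pi,\tag{C1}$$
$$v_t(p,g_1,\dots,g_t)+p\,g_t\ge v_{t-1}(p,g_1,\dots,g_{t-1}),\tag{C2}$$
$$v_T\le0.\tag{C3}$$

Index the requirements by $n$. For decisions $x'=(x'_1,\dots,x'_t)$, write $g_n(x')=(g_{nu}(x'_u))_{u\le t}$.

**Algorithm 1.** Set $G_{n,0}=0$ for all $n$. For $t=1,\dots,T$:

1. Observe request $t$, and let $X_t=\{x':g_n(x')\in\mathcal G_{n,t}\text{ for all }n\}$.
2. With $p$ ranging over probability vectors on the requirements, choose $x_t$ attaining
$$\Phi_t=\max_x\ \min_{p,\ x'\in X_t}\ \sum_n\omega_n\Big[p_n\big(G_{n,t-1}+g_{nt}(x)-D_n\big)+v_{n,t}\big(p_n,g_n(x')\big)\Big].$$
3. Set $G_{n,t}=G_{n,t-1}+g_{nt}(x_t)$.

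**Lemma 4.2.** *Suppose that the weights of the certificates sum to at most one, and that some offline allocation gains at least $C_n$ for every $n$. Then $G_{n,T}\ge D_n$ for every $n$.*

*Proof.* Each $X_t$ is a polytope, and it contains a prefix of the offline allocation. Deleting the last decision maps $X_t$ into $X_{t-1}$. By (C1),
$$\Phi_0:=\min_p\sum_n\omega_n\big[v_{n,0}(p_n)-D_np_n\big]\ge1-\sum_n\pi_n\ge0.$$

The objective in step 2 is affine in $x$, and it is convex and lower semicontinuous in $(p,x')$. Both domains are compact and convex, so the maximum and minimum can be exchanged (Sion, 1958). Given $(p,x')$, choose $x=x'_t$ and apply (C2). This gives
$$\Phi_t\ge\min_{p,\ x'\in X_{t-1}}\sum_n\omega_n\Big[p_n(G_{n,t-1}-D_n)+v_{n,t-1}\big(p_n,g_n(x')\big)\Big]=\Phi_{t-1}.$$
Hence $\Phi_T\ge0$. Taking $p$ to be the $n$-th unit vector and using (C3), we obtain $0\le\Phi_T\le\omega_n(G_{n,T}-D_n)$. ∎

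### 4.2 With Known Margins and Known $W$

**Lemma 4.3.** *Every requirement of weight $\pi$ has a certificate of weight $\pi$.*

Revenue can be treated as one more requirement, with gains $\sum_iw_{it}x_{it}$, $C=W$ and $S=T-W$.

**Lemma 4.4.** *If $0<\sigma<1$ and $W>0$, the revenue requirement with target $D=R(\sigma)W$ has a certificate of weight $1-\sigma$.*

The proofs are in Appendices A and B.

*Proof of Theorem 4.1.* If $\sigma=0$, no bound is active and we maximize revenue greedily. If $\sigma=1$ or $W=0$, apply Lemmas 4.2 and 4.3 to the bounds alone. Otherwise add the certificate of Lemma 4.4, which brings the total weight to one, and apply Lemma 4.2. ∎

**Remark.** Step 2 has dimension polynomial in the input, and each certificate can be evaluated by concave maximization (see Appendix B). An error of $\eta$ in each step lowers the guarantee on $G_{n,T}$ by at most $T\eta/\omega_n$.

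### 4.3 With Indivisible Requests

**Proposition 4.5.** *Any fractional online allocation can be rounded online and deterministically so that each $y_k$ changes by at most $r=\sqrt{(T/2)\ln(2K+1)}$ and the revenue falls by at most $r$.*

This is the method of pessimistic estimators (Raghavan, 1988), and Appendix C gives the proof. For indivisible requests, we therefore compute the weights after moving each active bound inward by $r$.

## 5 Exploring the Necessary Margin

First consider equal lower bounds and no upper bounds. For an integer $1\le C<T$, let $Q(T,C,K)$ be the supremum of the amounts that an online algorithm can guarantee to every resource, given that some offline allocation gives every resource at least $C$. Let $S,m,\psi$ be as in Section 3.2.

**Theorem 5.1.** *For all $T,C,K$,*
$$\max\Big\{CK^{-S/C},\ \tfrac12\psi(1/K)\Big\}\ \le\ Q(T,C,K)\ \le\ \big(1+K^{-1/m}\big)\,\psi(1/K).$$
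*If $C=mS$ and $K=q^m$ for an integer $q$, then $Q(T,C,K)=C/q$. The upper bounds also apply to the expected minimum consumption of a randomized algorithm.*

For fixed $c=C/T$, the leading term of $\psi(1/K)$ is $m(1-m(1-c))\,TK^{-1/m}$, where $m=\lceil c/(1-c)\rceil$. This gives the exponents stated in the introduction. The hard sequences consist of at most $2m+1$ runs of identical requests, so a few changes of season already cause the full loss.

**Remark.** Values $c>1/2$ arise naturally when a request represents one day of traffic. Let $a_{itk}$ be the fraction of contract $k$'s daily target that plan $i$ meets, capped at one. Suppose there are $10^5$ contracts, each of which could be 90% fulfilled in hindsight. Then every contract can be guaranteed 25% online, and in general 33% is impossible. The sharing bound $c/K$ gives less than 0.001%, and the load-balancing factor $1+\ln K$ gives nothing.

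The next result shows that the sum of the weights can be the exact criterion even when the bounds differ. It also shows that the revenue loss in Theorem 4.1 is optimal, as a function of small $\sigma$, up to a factor $O(\ln(1/\sigma))$.

**Proposition 5.2.** *Suppose there are no upper bounds.*

1. *Let $T=(m+1)S$, and let $q_1,\dots,q_h\ge2$ be integers. Group $i$ contains $q_i^{m-1}$ resources, each with $L'=mS$ and $L=mS/q_i$. Some online algorithm is feasible on all admissible sequences (with $W=0$) if and only if $\sigma\le1$.*
2. *Let $T=2S$ and $L'_k=W=S$ for all $k$. No algorithm that is feasible on all admissible sequences guarantees revenue above $(1-\sigma)W$.*

Finally we return to $\xi^*$, with both kinds of bounds present. Call $\xi$ *sufficient for $K$* if, for all large $T$ and all bounds $L_k,U_k$, some online algorithm is feasible on every sequence with $\xi^*\ge\xi$. Let $\xi_K$ be the infimum of the sufficient values.

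**Theorem 5.3.** *As $K\to\infty$,*
$$\xi_K=1-\frac{1+\ln\ln K+o(1)}{\ln K}.$$

The proofs for this section are in Appendices D–F.

## 6 Conclusion

An aggregate margin can replace the i.i.d. assumption in two-sided online allocation, and the weights of Section 3.2 say how much margin is enough. For equal lower bounds, the resulting guarantee is optimal within a factor 4, and it is exact at the jumps when $K$ is the corresponding perfect power. We have not determined the exact constant between the jumps. We have also not shown that the weights of upper bounds are optimal, or that the logarithm in the revenue loss is needed.

## A Proof of Lemma 4.4

We begin with a construction that is also used in Appendix B.

**Lemma A.1.** *Let $F$ be continuous, increasing and strictly convex on $[0,1]$, and differentiable on $[0,1)$, with $F(0)=0$. For $p\in[0,1]$ and $A\ge0$, put*
$$\phi_F(p,A)=\sup_{0\le y<1}\big\{F(y)+F'(y)(p-y)-Ay\big\}.$$

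1. *$\phi_F$ is finite, convex and lower semicontinuous, and $\phi_F(p,0)=F(p)$.*
2. *$\phi_F(p,A+g)+pg\ge\phi_F(p,A)$ for all $g\ge0$.*
3. *If $0<\pi<1$ and $D\le F(\pi)/\pi$, then $v_0=F$ satisfies (C1) for some $\omega>0$.*

*Proof.* The function $\phi_F$ is a supremum of affine functions and lies between $0$ and $F(p)$. Since $F$ is the supremum of its tangents, part 1 follows.

If $y>p$, the expression in braces is at most $F(p)-Ap$, which is its value at $y=p$. So the supremum may be restricted to $y\le p$. For such $y$, raising $A$ by $g$ lowers the expression by at most $pg$. This proves part 2.

For part 3, the strictly convex function $F(p)-pF(\pi)/\pi$ vanishes at $0$ and at $\pi$, so its slope $\beta$ at $\pi$ is positive. Hence $F(p)-Dp\ge\beta(p-\pi)$, and we take $\omega=1/\beta$. ∎

To prove Lemma 4.4, take
$$F(p)=W\big(p+(1-p)\ln(1-p)\big),\qquad v_t(p,g)=\phi_F(p,g_1+\dots+g_t).$$
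We have $F(1-\sigma)/(1-\sigma)=R(\sigma)W$, so Lemma A.1 gives (C1) and (C2). The expression in braces equals $(W-A)y+W(1-p)\ln(1-y)$. On $\mathcal G_T$ we have $A=\sum_ug_u\ge W$, so this expression is nonpositive. This is (C3). ∎

## B Proof of Lemma 4.3

We use three facts about $f$, for integers $j\ge0$ and $p,y\in[0,1]$.

**(a)** $y+pf(j,p)\ge pf(j+1,y)$ and $1+f(j,y)\ge f(j+1,y)$.

For $j\ge1$ and $p>0$, the first inequality is AM–GM for $y/p$ and $j$ copies of $p^{1/j}$. For $j\ge1$, the second is AM–GM for $1$ and $j$ copies of $y^{1/j}$. The remaining cases are immediate.

**(b)** If $y>0$ and $\rho>0$, then $f(j,y)\ge\rho\ln y+j\rho(1-\ln\rho)$.

For $j\ge1$, put $u=(\ln y)/j$ in $e^u\ge\rho(1+u-\ln\rho)$. For $j=0$, use $\ln y\le0$.

**(c)** $\psi(y)$ is the minimum of $\sum_{i=1}^Sf(j_i,y)$ over nonnegative integers $j_i$ with sum $C$.

For $y>0$, the function $j\mapsto je^{(\ln y)/j}$ is convex on $(0,\infty)$ and tends to $0$ as $j\downarrow0$. So a balanced choice is optimal. It has $T-mS$ entries equal to $m$ and the others equal to $m-1$. For $y=0$ both sides vanish.

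### B.1 The Certificate for $t\ge S$

For $z\in[0,1]^t$ with sorted entries $z_{(1)}\ge\dots\ge z_{(t)}$, define
$$V_t(p,z)=\sum_{i>S}z_{(i)}+p\min\Big\{\sum_{i\le S}f(j_i,z_{(i)}):\ j_i\in\mathbb Z_{\ge0},\ \sum_{i\le S}j_i=T-t\Big\},$$
$$v_t(p,g)=\max_{z\in[0,1]^t}\big\{V_t(p,z)-z\cdot g\big\}.$$
This is a finite-valued supremum of affine functions of $(p,g)$, so it is convex and lower semicontinuous.

*Condition (C3).* $V_T(p,z)$ is the sum of the $C$ smallest entries of $z$. Every $g\in\mathcal G_T$ has entries in $[0,1]$ with sum at least $C$. Hence $V_T(p,z)\le z\cdot g$.

*Condition (C2) for $t>S$.* We claim that for every $z\in[0,1]^{t-1}$,
$$V_t\big(p,(z,p)\big)\ge V_{t-1}(p,z).\tag{1}$$
Let $y=z_{(S)}$, and fix optimal integers $j_i$ for the left side.

- If $p\ge y$, then $p$ replaces $y$ among the $S$ largest entries, and the first sum grows by $y$. Let $j$ be the integer attached to $p$. On the right side, attach $j+1$ to $y$ and keep the other integers. The first inequality of (a) gives (1).
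- If $p<y$, the $S$ largest entries are unchanged, and the first sum grows by $p$. On the right side, raise the integer attached to $y$ by one. The second inequality of (a) gives (1).

Apply (1) to a maximizer $z$ for $v_{t-1}$. Using $(z,p)$ in the definition of $v_t$ gives $v_t\ge v_{t-1}-pg_t$, which is (C2).

*Evaluation.* Since $V_t$ is symmetric in $z$, some maximizer is ordered oppositely to $g$. On that order cone $V_t$ is concave in $z$. The inner minimum is a separable convex allocation of $T-t$ units, which can be found greedily.

It remains to define $v_t$ for $t<S$. There are two cases, according to which term attains $\Gamma(\pi)=D$.

### B.2 The Case $D=C\pi^{S/C}$

Put $\rho=\pi^{S/C}$ and use the convention $0\ln0=0$. For $0\le t\le S$, define
$$\tilde v_t(p,g)=\rho p\big[C(1-\ln\rho)+(S-t)\ln p\big]+\sum_{u\le t}\ \sup_{0<z_u\le1}\big\{\rho p\ln z_u-z_ug_u\big\}.$$
These functions are finite, convex and lower semicontinuous.

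They satisfy (C2). For $p>0$, choose $z_t=p$. For $p=0$, all of them vanish.

Summing (b) over $S$ integers with total $C$ gives
$$V_S(p,z)\ge\rho p\Big[C(1-\ln\rho)+\sum_{u\le S}\ln z_u\Big]\qquad\text{for }z\in(0,1]^S.$$
Thus $v_S\ge\tilde v_S$. Setting $v_t=\tilde v_t$ for $t<S$ therefore gives (C2) for all $t\le S$.

Finally, since $D=C\rho$ and $C\ln\rho=S\ln\pi$,
$$v_0(p)-Dp=S\rho\,p\ln(p/\pi)\ge S\rho\,(p-\pi).$$
So (C1) holds with $\omega=1/(S\rho)$.

### B.3 The Case $D=\psi(\pi)/2>C\pi^{S/C}$

Here $\pi<1$, because $\psi(1)=C$. Let $F(p)=\int_0^p\psi(y)\,dy$, and for $t<S$ set
$$v_t(p,g)=\phi_F(p,g_1+\dots+g_t).$$
Since $\psi$ is concave and $\psi(0)=0$, we have $F(\pi)/\pi\ge\psi(\pi)/2=D$. Lemma A.1 gives (C1), and it gives (C2) for $t<S$.

For $t=S$, let $A=g_1+\dots+g_S$ and restrict the maximum defining $v_S$ to vectors $z=(y,\dots,y)$. By (c) and the inequality $F(y)-yF'(y)\le0$,
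$$v_S(p,g)\ge\sup_y\{p\,\psi(y)-Ay\}\ge\phi_F(p,A).$$
Part 2 of Lemma A.1 now gives (C2) at $t=S$. ∎

## C Proof of Proposition 4.5

Consider $N=2K+1$ gains: the $K$ consumptions, their complements, and the revenue. Let $E_{n,t}$ be the fractional total of gain $n$ minus its rounded total after $t$ requests. Put $\lambda=\sqrt{8\ln N/T}$. At each step, choose the channel that minimizes $\sum_ne^{\lambda E_{n,t}}$.

If the channel were drawn from $x_t$, each increment of $E_n$ would have mean zero and lie in an interval of length one. By Hoeffding's lemma, the sum would grow in expectation by a factor of at most $e^{\lambda^2/8}$. The minimizing channel does no worse. Hence, for every $n$,
$$E_{n,T}\le\frac{\ln N}\lambda+\frac{\lambda T}8=r.\qquad∎$$

## D Proof of Theorem 5.1

The lower bound is Theorem 4.1 with $K$ requirements of weight $1/K$.

For the upper bound, take integers $K\ge n_1\ge\dots\ge n_T\ge1$, and put $n_t=0$ for $t>T$. Order the resources uniformly at random, and let $A_t$ be the set of the first $n_t$ resources.

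Besides the null channel, request $t$ has one channel for each $B\subseteq A_t$ with $|B|=n_{t+S}$. This channel consumes one unit of every resource outside $A_t\setminus B$, and nothing else.

*Offline.* Choose $B=A_{t+S}$ at every step. If $\tau$ is the last time at which a resource belongs to $A_\tau$, then that resource is missed only when $t\le\tau<t+S$. So every resource receives at least $T-S=C$.

*Online.* The first $t$ requests are determined by $A_1,\dots,A_t$. Given these sets and the algorithm's random bits, the first resource in the order is uniform on $A_t$. Its expected consumption at step $t$ is therefore at most $n_{t+S}/n_t$. Hence, for some order, the algorithm's expected minimum consumption is at most
$$\sum_{t=1}^{C}\frac{n_{t+S}}{n_t}.\tag{2}$$

*Choice of $n_t$.* Write $t=iS+u$ with $1\le u\le S$. Let $J(u)=m$ if $u\le T-mS$, and $J(u)=m-1$ otherwise. Then $i$ ranges over $0,\dots,J(u)$. Set
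$$n_t=\big\lceil K^{1-i/J(u)}\big\rceil,$$
reading $0/0$ as $0$. This sequence is nonincreasing. That is clear for $m=1$, and for $m\ge2$ it follows from $\frac im\le\frac i{m-1}\le\frac{i+1}m$ for $i\le m-1$.

Each number being rounded is either $1$ or at least $K^{1/m}$. Rounding therefore multiplies it by at most $1+K^{-1/m}$. The times with a given $u$ contribute $J(u)$ terms to (2), and these total at most $(1+K^{-1/m})f(J(u),1/K)$. Summing over $u$ gives $(1+K^{-1/m})\psi(1/K)$.

If $C=mS$ and $K=q^m$, no rounding occurs and every term of (2) equals $1/q$. The bound is then $C/q=CK^{-S/C}$, which matches the lower bound. ∎

## E Proof of Proposition 5.2

The expected decisions of a randomized algorithm form a deterministic fractional algorithm, so it suffices to consider deterministic algorithms.

**Part 1.** Each resource in group $i$ has weight $q_i^{-m}$, so $\sigma=\sum_i1/q_i$. Sufficiency is Theorem 4.1. Now suppose that $\sigma>1$.

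Identify group $i$ with the leaves of a $q_i$-ary tree of depth $m-1$. Each tree has a current node, initially its root. The sequence consists of $m+1$ seasons, each made of $S$ identical requests.

- In each of the first $m-1$ seasons, a channel selects one child of every current node. It consumes one unit of every resource except those below the unselected children. In tree $i$, some child is selected for a total of at most $S/q_i$ during the season. That child becomes the current node.
- In season $m$, the current nodes are leaves $k_1,\dots,k_h$. Channel $i$ consumes one unit of every resource except the leaves $k_{i'}$ with $i'\ne i$. Since $\sum_iS/q_i>S$, some channel $i$ is used for less than $S/q_i$.
- In the last season, the only non-null channel consumes one unit of every resource except this $k_i$.

Resource $k_i$ receives less than $mS/q_i$, so the algorithm is infeasible. Offline, select the adversary's children in the first $m-1$ seasons, channel $i$ in season $m$, and the non-null channel in the last season. Every resource is then missed in at most one season, so the sequence is admissible.

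**Part 2.** Here $\sigma=\sum_kL_k/S$. Regard revenue as coordinate $K+1$. In the first $S$ requests, channel $n$ supplies one unit of coordinate $n$ only. In the last $S$ requests, the only non-null channel supplies one unit of every coordinate except one, which the adversary chooses.

Each such sequence is admissible. So an algorithm guaranteeing feasibility and revenue $D_0$ must reach all $K+1$ targets within the first $S$ requests. This forces $\sum_kL_k+D_0\le S$, that is, $D_0\le(1-\sigma)W$. ∎

## F Proof of Theorem 5.3

Put $\lambda=\ln K$.

**Sufficiency.** Fix $\varepsilon>0$, and let $1-\xi=(1+\ln\lambda-\varepsilon)/\lambda$ and $T\ge\lambda^2$. We may assume that some sequence has $\xi^*\ge\xi$. Then $U_k\ge\xi T$ and $L_k\le(1-\xi)T$ for all $k$.

Let $C_k=\min\{T-1,\lfloor L_k+\xi T\rfloor\}$ and $s_k=1-C_k/T$. Then
$$s_k\le1-\xi-L_k/T+1/T=O(\ln\lambda/\lambda).\tag{3}$$
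Apply Theorem 4.1 with no upper bounds, promised amounts $C_k$, and targets $C_kK^{-s_k/(1-s_k)}$. Each weight is at most $1/K$. Multiply every decision by $\xi$ and give the remainder to the null channel. The upper bounds then hold, since $y_k\le\xi T\le U_k$.

For the lower bounds, we have
$$y_k/T\ge\xi(1-s_k)\,e^{-\lambda s_k/(1-s_k)}\ge\theta e^{-\lambda s_k}.$$
Here $\theta=1-o(1)$ uniformly in $k$ and $T$, because $\lambda s_k^2\to0$. The minimum of $\theta e^{-\lambda s}+s$ over real $s$ is $(1+\ln(\theta\lambda))/\lambda$, which is at least $1-\xi+1/T$ for large $K$. By (3),
$$y_k/T\ge1-\xi+1/T-s_k\ge L_k/T.$$
Thus $\xi$ is sufficient for all large $K$.

**Necessity.** Let $m=\lfloor\lambda/\ln\lambda\rfloor$, so that $K^{-1/m}\le1/\lambda$. Let $T$ be any multiple of $m+1$, and set
$$C=\frac{mT}{m+1},\qquad L_k=\Big(1+\frac1\lambda\Big)\frac T\lambda,\qquad U_k=T.$$
Theorem 5.1 gives $Q(T,C,K)\le(1+1/\lambda)C/\lambda<L_k$. So every online algorithm fails on some sequence in which each resource can receive $C$ offline. Such a sequence has
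$$1-\xi^*\le\frac1{m+1}+\frac{L_k}T\le\frac{\ln\lambda+1+1/\lambda}{\lambda}.$$
Since $\varepsilon>0$ was arbitrary, the two bounds prove the theorem. ∎
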